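# Long Records Can Make the Nonparametric Mixed Effects Maximum Likelihood Estimator Inconsistent: A Sharp Threshold for Regular Gaussian Designs with Application to the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is established for the consistency, in the Prohorov metric, of the nonparametric maximum likelihood estimator of the distribution of the random parameters in a nonlinear mixed effects model. The errors are Gaussian with known variance, and the true distribution has a density on a box. The $m$ subjects share a design that may change with $m$. We assume that the Fisher information $\mathcal I$ of one record is bounded below and that, after rescaling the parameter axes, the output map is uniformly bi-Lipschitz with Lipschitz derivative. A consistent estimator then always exists, but the maximum likelihood estimator is consistent if and only if $\lambda_{\min}(\mathcal I)+m^2/\det\mathcal I\to\infty$. We verify the assumptions for a parabolic model of the transdermal transport of alcohol. With a constant input and a fixed sampling interval and noise level, consistency holds exactly when the number of readings per subject is $o(m^2)$. This yields a counterexample to a consistency theorem of Asserian, Luczak and Rosen, as stated for records of unequal length, and the sharp growth condition that repairs it in this example.

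**Keywords:** Nonparametric estimation · Mixed effects model · Maximum likelihood estimation · Prohorov metric · Inconsistency · Random partial differential equations · Transdermal alcohol concentration

## 1 Introduction

A transdermal biosensor records the ethanol that has diffused from the blood to the surface of the skin. In dimensionless variables, the concentration $\zeta(t,\eta)$ at depth $\eta\in(0,1)$ is modeled by

$$\zeta_t=q_1\zeta_{\eta\eta},\quad q_1\zeta_\eta(t,0)=\zeta(t,0),\quad q_1\zeta_\eta(t,1)=q_2u(t),\quad \zeta(0,\cdot)=0,\quad y(t)=\zeta(t,0).\tag{1}$$

The input $u$ is the breath alcohol concentration and the output $y$ is the transdermal concentration. The diffusivity $q_1$ and the gain $q_2$ vary across subjects according to an unknown distribution $P_0$.

Asserian, Luczak and Rosen [1] estimate $P_0$ by nonparametric maximum likelihood from $m$ subjects, the $i$th of whom supplies $n_i$ noisy readings. Their Theorem 2 asserts almost sure consistency as $m\to\infty$, with no restriction on the $n_i$. They also suggest, without proof, that a consistency result should hold as the time resolution of each record increases. We determine how far these two statements can be taken.

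For a class of regular Gaussian designs and any $P_0$ with a density, we show that there are exactly two routes to consistency (Theorem 5). Either a single record determines every parameter with vanishing error, or the number of subjects far exceeds the number of parameter values that a single record can distinguish. If neither happens, the estimator puts a nonvanishing mass on the boundary of the parameter set, although other estimators remain consistent.

The system (1) shows that the failure can occur. Its steady state response depends on $q_2$ alone. Under a constant input, $n$ readings at a fixed spacing therefore determine $q_2$ to within about $n^{-1/2}$, while the information about $q_1$ stays bounded. Once $n$ is of order $m^2$, a positive fraction of the subjects can be told apart from all the others by their gains. The estimator fits each of these subjects separately, and the noise in their fitted diffusivities is never averaged out. Discarding all but three readings from each record restores consistency.

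The classical consistency theorems of Kiefer and Wolfowitz [6] and Pfanzagl [11] concern identically distributed observations. Chafaï and Loubes [3] treat nonlinear mixed effects models with a fixed number of readings; see also Lai and Shih [7]. Soloff, Guntuboyina and Sen [14] obtain deconvolution rates for Gaussian errors whose covariances are bounded above and below, and Han, Shen and Wu [4] study the support of the estimator on a fixed cube with a fixed covariance.

The closest earlier negative results are for censored data. Tsai, Leurgans and Crowley [17] and Maathuis and Wellner [9] show that the nonparametric maximum likelihood estimator can be inconsistent when one coordinate is observed exactly and the other is censored. The mechanism here is related to theirs and to the incidental parameter problem of Neyman and Scott [10]. In our setting, however, every subject's likelihood is smooth and positive everywhere, so all subjects interact and there is no explicit formula for the estimator. To our knowledge, the threshold between consistency and inconsistency has not been determined before. The main new step is a local bound, inequality (10) below, on the mass that any maximizer can give to a set.

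The paper is organized as follows. Section 2 collects standard tools, and Section 3 defines the model and the estimator. Sections 4 and 5 prove the positive and the negative results. Section 6 verifies our assumptions for (1), Section 7 gives the resulting thresholds, and Section 8 contains concluding remarks.

## 2 The Prohorov Metric and Gaussian Estimates

Let $Q=[0,1]^d$. Any other box reduces to this one by an affine map, which changes the metrics below by bounded factors. The Prohorov distance $\rho(P,P')$ is the infimum of those $\epsilon>0$ for which $P(E)\le P'(E^\epsilon)+\epsilon$ for all Borel sets $E$, where $E^\epsilon$ is the $\epsilon$-neighborhood of $E$.

Call $\psi:Q\to[-1,1]$ a *test function* if it is 1-Lipschitz, and let $\beta(P,P')$ be the supremum of $|\int\psi\,d(P-P')|$ over test functions. Taking $\psi=(\epsilon-\operatorname{dist}(\cdot,E))_+$ shows that

$$\rho(P,P')^2\le\beta(P,P').\tag{2}$$

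We use three facts about a standard normal vector $Z$ in $\mathbb R^n$. None of the bounds depends on $n$.

**G1.** Let $B\subset\mathbb R^d$ have diameter at most $\delta$, let $z\in B$, and let $\Psi:B\to\mathbb R^n$ be $K$-Lipschitz. Then $X=\sup_{x\in B}\langle Z,\Psi(x)-\Psi(z)\rangle$ satisfies
$$\mathbb Ee^{tX}\le\exp\big(tK\delta\sqrt d+t^2K^2\delta^2/2\big),\qquad t\ge0.$$

**G2.** If $\mathcal V$ lies in the ball of radius $r$ about the origin and has covering numbers $N(s)$, then
$$\mathbb E\sup_{v\in\mathcal V}|\langle Z,v\rangle|\le C\int_0^r\sqrt{\log(2N(s))}\,ds.$$

**G3.** If $\mathcal C=-\mathcal C$ is a Borel set, then $\mathbb P(Z+h\in\mathcal C)\ge e^{-|h|^2/2}\,\mathbb P(Z\in\mathcal C)$.

The first combines the Sudakov–Fernique inequality with Gaussian concentration, and the second is Dudley's inequality; see [2]. The third follows by averaging the densities of $Z+h$ and $Z-h$.

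## 3 The Mathematical Model

After division by the known noise level, the record of subject $i$ is

$$Y_i=F_i(\mathbf q_i)+Z_i\in\mathbb R^{n_i},\qquad i=1,\dots,m,$$

where $\mathbf q_i\sim P_0$, the $Z_i$ are standard normal, and all of these vectors are independent. We call the known map $F_i:Q\to\mathbb R^{n_i}$ the *design* of subject $i$. With $\phi$ the standard normal density, put

$$f_{i,P}(y)=\int\phi(y-F_i(\mathbf q))\,dP(\mathbf q).$$

The estimator $\hat P$ is any measurable choice of a maximizer of $\prod_if_{i,P}(Y_i)$ over the probability measures on $Q$. Maximizers exist by compactness, and none of our bounds depends on the choice.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $1\le\lambda_1\le\dots\le\lambda_d$. Write

$$\Omega=\Lambda Q,\qquad V=\lambda_1\cdots\lambda_d,\qquad \Phi(x)=F(\Lambda^{-1}x).$$

For $K\ge1$, a design $F$ is *$(K,\Lambda)$-regular* if the following hold for all $x,x'\in\Omega$.

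**R1. (Resolution)** $K^{-1}|x-x'|\le|\Phi(x)-\Phi(x')|\le K|x-x'|$.

**R2. (Smoothness)** $\Phi$ is $C^1$, and its Jacobian satisfies $\|\Phi'(x)-\Phi'(x')\|\le K|x-x'|$.

The Fisher information $\mathcal I$ of one record then lies between $K^{-2}\Lambda^2$ and $K^2\Lambda^2$. Hence $\lambda_{\min}(\mathcal I)\asymp\lambda_1^2$ and $\det\mathcal I\asymp V^2$. In Sections 3–5, $C$ denotes a constant depending only on $K$ and $d$, and a subscript $\epsilon$ indicates further dependence on $\epsilon$.

We identify measures and functions on $Q$ with their images on $\Omega$, and write $\xi_i=\Lambda\mathbf q_i$ and $\partial_1=\partial/\partial x_1$. We partition $\Omega$ into boxes with sides in $[1/2,1]$, called *cells*. Define

$$L_i(x)=e^{-|Y_i-\Phi_i(x)|^2/2},\qquad \ell_i=\frac{L_i}{\max_\Omega L_i},\qquad \gamma_i=\frac1{m\int\ell_i\,d\hat P},\qquad D=\sum_i\gamma_i\ell_i .$$

Differentiating the log-likelihood from $\hat P$ toward $\delta_x$ gives $D(x)\le1$, and $\int D\,d\hat P=1$ by definition. This yields Lindsay's optimality conditions [8] and, since $\max\ell_i=1$, a bound on the weights:

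$$D\le1\ \text{on }\Omega,\qquad D=1\ \text{on }\operatorname{supp}\hat P,\qquad\gamma_i\le1.\tag{3}$$

The fitted posteriors $\pi_i=m\gamma_i\ell_i\hat P$ are probability measures, and (3) gives

$$\hat P=\frac1m\sum_i\pi_i.\tag{4}$$

**Lemma 1.** *Suppose that $F_i$ is $(K,\Lambda)$-regular, and set*

$$W_i=\sup_{x\in\Omega}e^{2|x-\xi_i|}\big(\ell_i(x)+|\partial_1\ell_i(x)|\big),\qquad w_i=\int_\Omega e^{-|x-\xi_i|}\ell_i(x)\,dx.$$

*Then $\mathbb E[W_i\mid\xi_i]\le C$ and $\mathbb E[-\log w_i\mid\xi_i]\le C$.*

*Proof.* Fix $\xi_i$ and drop the index. Let $\Delta(x)=\Phi(x)-\Phi(\xi)$ and

$$r(x)=L(x)/L(\xi)=\exp\big(\langle Z,\Delta(x)\rangle-|\Delta(x)|^2/2\big).$$

Then $\ell\le\min(1,r)\le r^{1/4}$.

Take a cell $B$ with center $z$, and put $s=|\Delta(z)|\ge|z-\xi|/K$. On $B$ we have $r\le r(z)e^{X+Cs}$, where $X$ is as in G1 with $\Psi=\Phi$. Since $\mathbb E\,r(z)^{3/4}=e^{-3s^2/32}$, Hölder's inequality with exponents $3/2$ and $3$ gives

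$$\mathbb E\sup_Br^{1/2}\le Ce^{Cs-s^2/16}.\tag{5}$$

Next, $\partial_1\log\ell=\langle Z-\Delta,\partial_1\Phi\rangle$. By G1 applied to $\pm\partial_1\Phi$, the variable $\sup_B|\partial_1\log\ell|$ has $L^2$ norm at most $C(1+s)$. The Cauchy–Schwarz inequality now yields

$$\mathbb E\sup_B(\ell+|\partial_1\ell|)\le C(1+s)e^{Cs-s^2/32}.$$

Multiplying by $\sup_Be^{2|x-\xi|}\le Ce^{2Ks}$ and summing over cells proves the first claim.

Summing (5) over cells and using Jensen's inequality gives $\mathbb E\log\max r\le C$. On the cell $B$ containing $\xi$, Jensen's inequality gives
$$\mathbb E\log\int_Br\ge\log|B|+\frac1{|B|}\int_B\mathbb E\log r\ge-C.$$
Since $\ell=r/\max r$, the second claim follows. ∎

## 4 Consistency of the Maximum Likelihood Estimator

We first need a form of identifiability that is uniform in the length of the record and in $\Lambda$. The proof combines two known devices: splitting a Gaussian observation by adding and subtracting noise (see [13]), and deconvolution with a band-limited kernel [15].

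**Lemma 2.** *Let $F$ satisfy R1, let $\psi$ be a test function, and let $\epsilon>0$. There is a measurable function $\chi$ with $|\chi|\le C_\epsilon$ such that*
$$|\mathbb E\chi(F(\mathbf q)+Z)-\psi(\mathbf q)|\le\epsilon\qquad\text{for all }\mathbf q\in Q.$$

*Proof.* Since all $\lambda_j\ge1$, the function $\psi$ is also 1-Lipschitz on $\Omega$. Let $Y=\Phi(\xi)+Z$ and let $Z'$ be an independent copy of $Z$. The vectors $Y^\pm=Y\pm Z'$ are independent, each with law $N(\Phi(\xi),2I)$. Fix $\delta>0$.

Let $\hat z$ minimize $|Y^+-\Phi(z)|$ over cell centers, and let $z_0$ be the center of the cell containing $\xi$. The event $\hat z=z\ne z_0$ forces the component of $Y^+-\Phi(\xi)$ along $\Phi(z)-\Phi(z_0)$ to be at least $|z-z_0|/(2K)-K\sqrt d$. Summing Gaussian tails, we find $R=R(\delta,K,d)$ with $\mathbb P(|\hat z-\xi|>R)\le\delta$.

For each center $z$, let $B_z=\{x\in\Omega:|x-z|\le R\}$. Let $E_z$ be the span of the image under $\Phi$ of a minimal $\delta$-net of $B_z$, and let $\Pi_z$ be the orthogonal projection onto $E_z$. The dimension of $E_z$ is bounded in terms of $\delta,K,d$. Since $|(I-\Pi_z)\Phi|\le K\delta$ on $B_z$,

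$$|x-x'|\le K|\Pi_z\Phi(x)-\Pi_z\Phi(x')|+2K^2\delta,\qquad x,x'\in B_z.$$

Define $\psi_z$ on $E_z$ by truncating $y\mapsto\inf_{x\in B_z}\{\psi(x)+K|y-\Pi_z\Phi(x)|\}$ to $[-1,1]$. It is $K$-Lipschitz, and $|\psi_z(\Pi_z\Phi(\xi))-\psi(\xi)|\le2K^2\delta$ when $\xi\in B_z$.

Choose a Schwartz probability density $k$ on $E_z$ with compactly supported Fourier transform and $\int|y|k(y)\,dy\le\delta$. Dividing Fourier transforms gives $k=\tilde k*N(0,2I)$, where $\|\tilde k\|_1$ is finite and depends only on $\delta$ and $\dim E_z$. Put $\chi_z=\psi_z*\tilde k$. Then $|\chi_z|\le\|\tilde k\|_1$ and

$$\mathbb E\chi_z(\Pi_zY^-)=(\psi_z*k)(\Pi_z\Phi(\xi)).$$

This expectation lies in $[-1,1]$ for every $\xi$, and it is within $(2K^2+K)\delta$ of $\psi(\xi)$ when $\xi\in B_z$. Because $\hat z$ is independent of $Y^-$, the function $\chi(Y)=\mathbb E[\chi_{\hat z}(\Pi_{\hat z}Y^-)\mid Y]$ has bias at most $(2K^2+K+2)\delta$. Take $\delta$ small. ∎

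In particular, if $F_i$ satisfies R1, then for all $P,P'$ and $\epsilon>0$,

$$\beta(P,P')\le2\epsilon+C_\epsilon\|f_{i,P}-f_{i,P'}\|_1.\tag{6}$$

**Theorem 1.** *Suppose that every design satisfies R1 with the same $K$, where the designs and their matrices $\Lambda_i\ge I$ may depend on $i$ and $m$. Then there are estimators $\tilde P$ with $\sup_{P_0}\mathbb E\rho(\tilde P,P_0)\to0$ as $m\to\infty$.*

*Proof.* Let $\psi_1,\dots,\psi_J$ be an $\epsilon$-net of the test functions in the supremum norm. Let $\chi_{ij}$ be given by Lemma 2 for $F_i$ and $\psi_j$, and let $\tilde P$ minimize
$$\max_j\Big|\int\psi_j\,dP-\frac1m\sum_i\chi_{ij}(Y_i)\Big|.$$
Then $\mathbb E\beta(\tilde P,P_0)\le4\epsilon+2JC_\epsilon/\sqrt m$. Let $\epsilon\to0$ slowly and use (2). ∎

The first route to consistency of $\hat P$ is to have many subjects. We use the bracketing method of Wong and Shen [18], with a count that loses no factor $\log V$.

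**Theorem 2.** *Suppose that $F_i$ satisfies R1 with constant $K$ and matrix $\Lambda_i$, where $I\le\Lambda_i\le\Lambda$ for all $i$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for every $P_0$,*

$$\mathbb P\big(\rho(\hat P,P_0)>\epsilon\big)\le\exp(C_\epsilon V-c_\epsilon m).$$

*Proof.* Call $P$ *distant* if $\rho(P,P_0)>\epsilon$. Any two densities satisfy $\|f-f'\|_1^2\le8(1-\int\sqrt{ff'})$. By (2) and (6), there is therefore $\alpha=\alpha(\epsilon,K,d)>0$ such that $\int\sqrt{f_{i,P}f_{i,P_0}}\le1-\alpha$ for all $i$ and all distant $P$.

Each $\Phi_i=F_i\circ\Lambda^{-1}$ is $K$-Lipschitz on $\Omega$. Partition $\Omega$ into $J\le C\delta^{-d}V$ boxes $B_l$ of diameter at most $\delta\le1$. By G1, the function $\bar\phi_{il}(y)=\sup_{x\in B_l}\phi(y-\Phi_i(x))$ has integral at most $e^{C\delta}$. Given $P$, put

$$k_l=\lceil JP(B_l)/\delta\rceil,\qquad\bar f_i=\frac\delta J\sum_lk_l\bar\phi_{il}\ \ge f_{i,P}.$$

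Since $\sum_lk_l\le J(1+1/\delta)$, at most $2^{J(2+1/\delta)}$ vectors $(k_l)$ occur. Also $\int\bar f_i\le(1+\delta)e^{C\delta}$, and we fix $\delta$ so that this is at most $1+\alpha^2/4$. For a vector arising from a distant $P$,

$$\int\sqrt{\bar f_if_{i,P_0}}\le1-\alpha+\Big(\int(\bar f_i-f_{i,P})\Big)^{1/2}\le1-\frac\alpha2.$$

By Markov's inequality, the event $\prod_i\bar f_i(Y_i)\ge\prod_if_{i,P_0}(Y_i)$ has probability at most $e^{-m\alpha/2}$. If $\hat P$ is distant, this event occurs for its vector. A union bound completes the proof. ∎

The second route is to have precise records. Let $P_m=m^{-1}\sum_i\delta_{\mathbf q_i}$.

**Theorem 3.** *If all the designs are $(K,\Lambda)$-regular, then $\mathbb E\beta(\hat P,P_m)\le C/\lambda_1$ for every $m$ and every $P_0$.*

*Proof.* By the triangle inequality and the definition of $W_i$,

$$\int_\Omega e^{-|x-x'|}\ell_i(x')\,dx'\ \ge\ w_ie^{-|x-\xi_i|}\ \ge\ \frac{w_i}{W_i}e^{|x-\xi_i|}\ell_i(x).$$

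Multiply by $\gamma_i$, sum over $i$, and integrate against $\hat P(dx)$. Since $D\le1$, we obtain

$$\frac1m\sum_i\int\frac{w_i}{W_i}e^{|x-\xi_i|}\,d\pi_i\le C.$$

Jensen's inequality then gives
$$\frac1m\sum_i\int|x-\xi_i|\,d\pi_i\le C+\frac1m\sum_i\log\frac{W_i}{w_i}.$$
By (4), the left side is at least $\lambda_1\beta(\hat P,P_m)$. Take expectations and apply Lemma 1. ∎

## 5 Inconsistency and the Exact Threshold

We begin by showing that, when $\lambda_1$ is bounded, the likelihood of one subject has a fixed chance of decreasing in $x_1$ wherever it is close to its maximum.

**Lemma 3.** *Let $F_i$ be $(K,\Lambda)$-regular with $\lambda_1\le A$. There are $\theta=\theta(K)\in(0,1/2)$ and $p=p(K,d,A)>0$ such that, conditionally on any value of $\xi_i$, the following holds with probability at least $p$:*

$$\partial_1\ell_i(x)\le-\theta\quad\text{for every }x\in\Omega\text{ with }\ell_i(x)\ge1-\theta.\tag{7}$$

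*Proof.* Drop the index, and let $z$ be $\xi$ with its first coordinate replaced by $0$. The singular values of $\Phi'(z)$ are at least $1/K$. There is therefore a vector $v$ with $|v|\le K$ and $\Phi'(z)^Tv=(1,0,\dots,0)^T$.

Put $\delta=1/(2K^4)$ and $\tilde Z=Y-\Phi(z)+\delta v$. Then $\tilde Z=Z+h$ with $|h|\le K(A+1)$. Write $s=|x-z|$ and $\Delta(x)=\Phi(x)-\Phi(z)$, and define

$$\mathcal V=\Big\{\frac{\Delta(x)}{1+s^2},\ \frac{\partial_1\Phi(x)}{1+s^2}:x\in\Omega\Big\},\qquad\mathcal N(y)=\sup_{v'\in\mathcal V}|\langle y,v'\rangle|.$$

Suppose that $\mathcal N(\tilde Z)\le\epsilon_0\le1/(8K^2)$. By R2, $\langle v,\Delta(x)\rangle\ge x_1-K^2s^2/2\ge-K^2s^2/2$. Hence

$$\log\frac{L(x)}{L(z)}=\langle\tilde Z-\delta v,\Delta\rangle-\frac{|\Delta|^2}2\le\epsilon_0(1+s^2)-\frac{s^2}{4K^2}\le\epsilon_0-\frac{s^2}{8K^2}.$$

If $\ell(x)\ge e^{-\epsilon_0}$, the left side is at least $-\epsilon_0$, so $s\le4K\sqrt{\epsilon_0}$. At such a point,

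$$\partial_1\log\ell(x)=\langle\tilde Z-\delta v-\Delta,\partial_1\Phi(x)\rangle\le\epsilon_0(1+s^2)-\delta+2K^2s\le-\frac\delta2,$$

provided $\epsilon_0=\epsilon_0(K)$ is small enough. This gives (7) with $\theta=\min\{1-e^{-\epsilon_0},\ \delta e^{-\epsilon_0}/2\}$.

It remains to bound $\mathbb P(\mathcal N(\tilde Z)\le\epsilon_0)$ from below, and by G3 it is enough to do so with $Z$ in place of $\tilde Z$. The two maps defining $\mathcal V$ are $C$-Lipschitz in $x$ and have norm at most $2K/(1+s)$. Thus, for every $\epsilon\le1$, the set $\mathcal V$ has an $\epsilon$-net with at most $C\epsilon^{-2d}$ points.

Write $Z=Z_\parallel+Z_\perp$, where $Z_\parallel$ is the projection onto the span of such a net. The projection of $\mathcal V$ onto the orthogonal complement lies in the ball of radius $\epsilon$. By G2,
$$\mathbb E\mathcal N(Z_\perp)\le C\epsilon\sqrt{\log(2/\epsilon)}\le\epsilon_0/4$$
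for a suitable $\epsilon=\epsilon(K,d)$. Hence $\mathcal N(Z_\perp)\le\epsilon_0/2$ with probability at least $1/2$. The vector $Z_\parallel$ is independent of $Z_\perp$ and has bounded dimension, so $\mathcal N(Z_\parallel)\le2K|Z_\parallel|\le\epsilon_0/2$ with probability bounded below. ∎

For the rest of this section, subjects $1,\dots,m$ share one $(K,\Lambda)$-regular design with $\lambda_1\le A$. For use in Section 7.2, we allow $m'\le m$ additional subjects with arbitrary $C^1$ designs. The definitions in Section 3 and the relations (3) and (4) then apply with $\bar m=m+m'$ in place of $m$. Let $D_0$ be the part of $D$ contributed by the additional subjects. We consider maximizers for which

$$D_0+|\partial_1D_0|\le\theta/8\quad\text{on }\Omega.\tag{8}$$

This condition is automatic when $m'=0$. The crowding around subject $i\le m$ is measured by

$$S_i=\sum_{j\le m,\ j\ne i}X_{ij},\qquad X_{ij}=\sqrt{W_j}\,e^{-|\xi_i-\xi_j|/2}.\tag{9}$$

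**Lemma 4.** *For every $\bar W$ there is $\epsilon_1=\epsilon_1(\bar W,K,d)>0$ with the following property. If subject $i\le m$ satisfies (7), $W_i\le\bar W$ and $S_i\le\epsilon_1$, then $\pi_i\{x_1=0\}\ge1/2$ for every maximizer satisfying (8).*

*Proof.* For a cell $B$, put $t_B=\bar m\hat P(B)$ and $s_{jB}=\sup_B\ell_j$. Since $\pi_j$ is a probability measure and $\gamma_j\le1$,

$$\pi_j(B)\le\min(1,t_Bs_{jB})\le\sqrt{t_Bs_{jB}}.$$

Integrate the identity $D=1$ over $B$ against $\bar m\hat P$. Using $D_0\le1/2$, we get $t_B\le t_B/2+\sum_{j\le m}\sqrt{t_Bs_{jB}}$. Therefore

$$\sqrt{\bar m\hat P(B)}\le2\sum_{j\le m}\sup_B\sqrt{\ell_j}.\tag{10}$$

If $z$ is the center of $B$, then $\sqrt{s_{jB}}\le C\sqrt{W_j}\,e^{-|z-\xi_j|}$. By (10) and the triangle inequality,

$$\sqrt{\pi_i(B)}\le\sqrt{t_Bs_{iB}}\le C\sqrt{W_i}\,\big(\sqrt{W_i}+S_i\big)\,e^{-|z-\xi_i|/2}.$$

Assume that $\epsilon_1\le1$. Squaring and summing over cells, we find $R=R(\bar W,K,d)$ such that $\pi_i\{|x-\xi_i|\le R\}\ge1/2$.

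Now let $x\in\operatorname{supp}\hat P$ with $|x-\xi_i|\le R$, and put $D_{-i}=D-\gamma_i\ell_i$. If $\epsilon_1$ is small enough,

$$D_{-i}(x)+|\partial_1D_{-i}(x)|\le\frac\theta8+\sum_{j\le m,\,j\ne i}W_je^{-2|x-\xi_j|}\le\frac\theta8+e^{2R}S_i^2\le\frac\theta4.$$

Since $D(x)=1$, it follows that $\gamma_i\ell_i(x)\ge1-\theta/4$. Both factors are at most one, so both are at least $1-\theta/4$. By (7),
$$\partial_1D(x)\le-\theta(1-\theta/4)+\theta/4<0.$$
As $x$ maximizes $D$ over $\Omega$, this is possible only if $x_1=0$. ∎

**Theorem 4.** *Let $P_0$ have a Lebesgue density. Let subjects $1,\dots,m$ share a $(K,\Lambda)$-regular design with $\lambda_1\le A$ and $m\le AV$. There are positive constants $c_0,c_1,C_1$, depending only on $K,d,A,P_0$, such that with probability at least $1-C_1/m$, every maximizer satisfying (8) has*

$$\hat P\{q_1=0\}\ge c_0\qquad\text{and}\qquad\rho(\hat P,P_0)\ge c_1.$$

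*Proof.* We show that Lemma 4 applies to a positive fraction of the subjects. We may assume that $m$ is large.

Let $\kappa(x)=\mathbb Ee^{-|x-\xi_1|/4}$. By Fubini's theorem, $\int_Q\kappa(\Lambda\mathbf q)\,d\mathbf q\le C/V\le CA/m$. The set where $\kappa(\Lambda\mathbf q)>b/m$ therefore has Lebesgue measure at most $CA/b$. By absolute continuity we can fix $b$, independent of $m$ and $\Lambda$, so that this set has $P_0$-measure at most $1/2$.

Let $G_i$ be the event that $\kappa(\xi_i)\le b/m$, that (7) holds, and that $W_i\le\bar W$. It depends only on subject $i$. By Lemmas 1 and 3 we can fix $\bar W$ so that $\mathbb P(G_i)\ge p/4$. Let $\epsilon_1$ be given by Lemma 4.

For $t>0$, put
$$U_i=\mathbf 1_{G_i}e^{-tS_i},\qquad a_i=\mathbb E[1-e^{-tX_{ij}}\mid\xi_i]\quad(j\ne i).$$
The inequality $1-e^{-y}\le\sqrt y$ and Lemma 1 give $a_i\le C\sqrt t\,\kappa(\xi_i)$. Hence, for large $m$,

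$$\mathbb EU_i=\mathbb E\big[\mathbf 1_{G_i}(1-a_i)^{m-1}\big]\ge\frac p4e^{-2Cb\sqrt t}.$$

Fix $t$ so large that the right side is at least $3e^{-t\epsilon_1}$.

To bound the covariance of $U_1$ and $U_2$, put
$$a_{12}=\mathbb E\big[(1-e^{-tX_{13}})(1-e^{-tX_{23}})\mid\xi_1,\xi_2\big].$$
By (9), Lemma 1 and the triangle inequality,

$$a_{12}\le t^2\,\mathbb E[X_{13}X_{23}\mid\xi_1,\xi_2]\le Ct^2e^{-|\xi_1-\xi_2|/4}\kappa(\xi_1).$$

Thus $\mathbb E[\mathbf 1_{G_1}a_{12}]\le Ct^2b^2/m^2$. Dropping the terms $X_{12}$ and $X_{21}$ from $S_1$ and $S_2$, we get

$$\begin{aligned}\mathbb EU_1U_2&\le\mathbb E\big[\mathbf 1_{G_1\cap G_2}(1-a_1-a_2+a_{12})^{m-2}\big]\\&\le\big(\mathbb E[\mathbf 1_{G_1}(1-a_1)^{m-2}]\big)^2+m\,\mathbb E[\mathbf 1_{G_1}a_{12}]\\&=(\mathbb EU_1)^2+O(1/m).\end{aligned}$$

The second line uses $1-a_1-a_2\le(1-a_1)(1-a_2)$ and the fact that $y\mapsto y^{m-2}$ is increasing and $m$-Lipschitz on $[0,1]$.

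By Chebyshev's inequality, $m^{-1}\sum_iU_i\ge2e^{-t\epsilon_1}$ with probability $1-O(1/m)$. Since $U_i\le\mathbf 1_{G_i\cap\{S_i\le\epsilon_1\}}+e^{-t\epsilon_1}$, at least $me^{-t\epsilon_1}$ subjects then satisfy the hypotheses of Lemma 4. By (4) and $\bar m\le2m$, we obtain $\hat P\{q_1=0\}\ge c_0:=e^{-t\epsilon_1}/4$.

Finally, $\rho(\hat P,P_0)<c_1$ would imply $c_0\le P_0\{q_1<c_1\}+c_1$, which is false for small $c_1$. ∎

**Theorem 5.** *Fix $K$, and let $P_0$ have a Lebesgue density. For each $m$, let all $m$ subjects share a $(K,\Lambda)$-regular design, where the design and $\Lambda$ may depend on $m$. Then $\rho(\hat P,P_0)\to0$ in probability if and only if*

$$\lambda_1+\frac m{\lambda_1\cdots\lambda_d}\longrightarrow\infty.\tag{11}$$

*Under (11), the convergence is uniform over all $P_0$, with or without a density.*

*Proof.* A finite net of test functions shows that $\sup_{P_0}\mathbb E\beta(P_m,P_0)\to0$. By (2) and Theorems 2 and 3, uniformly in $P_0$,

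$$\mathbb P\big(\rho(\hat P,P_0)>\epsilon\big)\le\min\Big\{e^{C_\epsilon V-c_\epsilon m},\ \frac{C/\lambda_1+o(1)}{\epsilon^2}\Big\}.$$

This tends to zero under (11). If (11) fails, its left side is bounded along a subsequence, and Theorem 4 with $m'=0$ applies along that subsequence. ∎

## 6 The Parabolic System

We return to (1), with $\mathbf q=(q_1,q_2)$ in a closed rectangle $Q\subset(0,\infty)^2$ that has nonempty interior. Write $a=q_1$. Taking Laplace transforms in (1) shows that the transfer function from $u$ to $y$ is $q_2G(s;a)$, where

$$G(s;a)=\frac1{\cosh z+az\sinh z},\qquad z=\sqrt{s/a}.$$

Let $g(t;a)$ be the inverse Laplace transform of $G$. The step response is $H(t;a)=\int_0^tg(r;a)\,dr$, and we set $H=0$ for $t\le0$.

**Lemma 5.** *(i) For $a$ in a compact subset of $(0,\infty)$, the functions $g$, $\partial_ag$ and $\partial_a^2g$ are jointly continuous and bounded by $Ce^{-ct}$ for some $c,C>0$. Moreover $\int_0^\infty g\,dt=1$.*

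*(ii) On $t>0$, the function $H(t;a)$ is positive and $\partial_a\log H(t;a)$ is strictly decreasing in $t$.*

*Proof.* The function $1/G$ is entire of order $1/2$ in $s$ and equals $1$ at $s=0$. Its zeros are eigenvalues of a self-adjoint Sturm–Liouville problem, so they are real. Solving for them gives the simple zeros $-\mu_j$, $j\ge0$, where

$$\mu_j=a\omega_j^2,\qquad\cot\omega_j=a\omega_j,\qquad j\pi<\omega_j<j\pi+\pi/2.$$

Take $c>0$ smaller than $\mu_0$ for all $a$ under consideration. In the half plane $\operatorname{Re}s\ge-c$, the function $G$ and its first two $a$-derivatives are holomorphic, and by the explicit formula they are $O(e^{-c'|s|^{1/2}})$ for some $c'>0$. Inversion along $\operatorname{Re}s=-c$ proves (i).

Hadamard's factorization gives $G=\prod_j\mu_j/(\mu_j+s)$. Thus $H$ is the distribution function of a sum of independent exponential variables with rates $\mu_j$, a representation familiar for diffusion hitting times [5]. Since $\sum_j1/\mu_j<\infty$, we have $H(t)>0$ for $t>0$. The partial sums have log-concave distribution functions by Prékopa's theorem [12], so their limit $H$ is log-concave.

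On $(j\pi,j\pi+\pi/2)$, both $\omega^{-1}\cot\omega$ and $\omega\cot\omega$ have negative derivative. At $\omega_j$ they equal $a$ and $\mu_j$, respectively. With primes denoting $a$-derivatives, it follows that $\omega_j'<0$ and $\mu_j'>0$, and hence that $0<\mu_j'/\mu_j<1/a$. Now

$$\partial_a\log G=\sum_j\frac{\mu_j'}{\mu_j}\Big(1-\frac{\mu_j}{\mu_j+s}\Big).$$

Multiply by $G/s$, which is the transform of $H$, invert, and divide by $H(t)$. This gives

$$\partial_a\log H(t)=\sum_j\frac{\mu_j'}{\mu_j}\int_0^\infty\mu_je^{-\mu_jr}\Big(1-\frac{H(t-r)}{H(t)}\Big)dr.$$

Termwise inversion is justified because the terms are nonnegative. The series converges locally uniformly in $t>0$ because $H$ is Lipschitz and $\sum_j1/\mu_j<\infty$.

By log-concavity, the expression in parentheses is nonincreasing in $t$ for every $r$. If $t<r<t'$, it equals $1$ at $t$ and is less than $1$ at $t'$. This proves (ii). ∎

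As in [1], the input is held at the value $u_k$ on $[k\tau,(k+1)\tau)$, and the output is read at the times $\tau,\dots,n\tau$. The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. The design is $F=y/\sigma$, where $y(\mathbf q)=q_2h(q_1)$ and

$$h_k(a)=\sum_{j=0}^{k-1}(u_j-u_{j-1})H((k-j)\tau;a),\qquad u_{-1}=0.\tag{12}$$

Fix $t_0,A_0>0$. We call the protocol $(u,n,\tau,\sigma)$ *admissible* if it satisfies the following.

**P1. (Sampling)** $\sigma\le A_0$, $\tau\le t_0$ and $n\tau\ge3t_0$.

**P2. (Input)** $u\ge0$, $\ \sum_{k=0}^{n-1}|u_k-u_{k-1}|\le A_0$ and $\int_0^{t_0}u\,dt\ge1/A_0$.

The variation bound holds for any episode that rises to a peak of at most $A_0/2$ and then falls, whatever its duration. The *energy* of the input is $\mathcal E=\tau\sum_{k<n}u_k^2$.

**Theorem 6.** *There is $K=K(Q,t_0,A_0)$ such that the design of every admissible protocol is $(K,\Lambda)$-regular with*

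$$\lambda_1=\frac{A_0\sqrt{t_0}}{\sigma\sqrt\tau},\qquad\lambda_2=\lambda_1\sqrt{1+\mathcal E}.$$

*Proof.* Constants in this proof depend only on $Q,t_0,A_0$. Put $\|v\|^2=\tau\sum_kv_k^2$. By (12),
$$h_k-u_{k-1}=-\sum_{j<k}(u_j-u_{j-1})\big(1-H((k-j)\tau;a)\big).$$
Lemma 5(i), P2 and Minkowski's inequality then give

$$\big|\,\|h\|-\sqrt{\mathcal E}\,\big|+\|h'\|+\|h''\|\le C.\tag{13}$$

We claim that

$$\|y(\mathbf q)-y(\mathbf q')\|\ge c\,|\mathbf q-\mathbf q'|.\tag{14}$$

Suppose not. Take a sequence of admissible protocols and pairs $\mathbf q\ne\mathbf q'$ along which $\|y(\mathbf q)-y(\mathbf q')\|/|\mathbf q-\mathbf q'|\to0$. After passing to a subsequence, we have $\mathbf q\to\bar{\mathbf q}$, $\mathbf q'\to\bar{\mathbf q}'$, $(\mathbf q-\mathbf q')/|\mathbf q-\mathbf q'|\to(e_1,e_2)$ and $\tau\to\bar\tau$. The kernels

$$\frac{q_2g(\cdot;q_1)-q_2'g(\cdot;q_1')}{|\mathbf q-\mathbf q'|}$$

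then converge uniformly on $[0,3t_0]$ to a continuous function $\bar g$. Put $\bar H(t)=\int_0^t\bar g$.

If $\bar{\mathbf q}\ne\bar{\mathbf q}'$, the positive zeros of $\bar H$ solve $H(t;\bar q_1)/H(t;\bar q_1')=\bar q_2'/\bar q_2$. If $\bar{\mathbf q}=\bar{\mathbf q}'$, they solve $e_2+e_1\bar q_2\,\partial_a\log H(t;\bar q_1)=0$. In either case, Lemma 5(ii) shows that $\bar H$ has at most one positive zero.

Suppose first that $\bar\tau>0$. Extending each input by zeros and passing to a further subsequence, we may assume that $u_k\to\bar u_k$ for every $k$. By P2, the first index $j$ with $\bar u_j\ne0$ satisfies $j\bar\tau<t_0$, so eventually $j+2\le n$. In the limit, readings $j+1$ and $j+2$ give $\bar H(\bar\tau)=\bar H(2\bar\tau)=0$ by (12). This is a contradiction.

Suppose next that $\bar\tau=0$. By Helly's theorem we may assume that $u\to\bar u$ in $L^1[0,3t_0]$. The normalized output differences converge uniformly to the continuous function $\bar g*\bar u$, which must therefore vanish on $[0,3t_0]$. Titchmarsh's theorem [16] states that if a convolution of integrable functions vanishes on $[0,T]$, then the factors vanish almost everywhere on initial intervals of total length at least $T$. Since $\int_0^{t_0}\bar u>0$, we get $\bar g=0$ on $[0,2t_0]$. This is again a contradiction, and (14) is proved.

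Taking $q_1=q_1'$ in (14) gives $\|h\|\ge c$. With (13), this shows that $\|h\|\asymp\sqrt{1+\mathcal E}$. Now write
$$y(\mathbf q)-y(\mathbf q')=(q_2-q_2')h(q_1)+q_2'\big(h(q_1)-h(q_1')\big).$$
By (13) and (14), the last term has norm at most $C|q_1-q_1'|\le C\|y(\mathbf q)-y(\mathbf q')\|$. Therefore

$$\|y(\mathbf q)-y(\mathbf q')\|\asymp|q_1-q_1'|+\sqrt{1+\mathcal E}\,|q_2-q_2'|.$$

Dividing by $\sigma\sqrt\tau$ gives R1. By (13), all second derivatives of $F$ have norm $O(\lambda_1)$. Those of $\Phi$ are then $O(1/\lambda_1)$, which gives R2. ∎

## 7 Application to the Transdermal Transport of Alcohol

### 7.1 Example 1: A Common Protocol

**Theorem 7.** *Fix $Q,t_0,A_0$, and let $P_0$ have a Lebesgue density. For each $m$, let all subjects follow the same admissible protocol, which may depend on $m$. Then $\rho(\hat P,P_0)\to0$ in probability if and only if*

$$\frac1{\sigma^2\tau}+\frac{m^2}{\mathcal E}\longrightarrow\infty.$$

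*In particular, for fixed $\sigma$ and $\tau$, a fixed constant input $u>0$, and $n\ge3$ readings per subject, the estimator is consistent if and only if $n=o(m^2)$.*

*Proof.* By P2 and the Cauchy–Schwarz inequality, $\mathcal E\ge1/(A_0^2t_0)$. Theorem 6 then gives $V\asymp\lambda_1^2\sqrt{\mathcal E}$. So $\lambda_1+m/V$ is bounded along a subsequence exactly when both $1/(\sigma^2\tau)$ and $m^2/\mathcal E$ are bounded along it. Apply Theorem 5. For the last statement, take $t_0=\tau$ and $A_0$ large, and note that $\mathcal E=n\tau u^2$. ∎

This also answers the question in [1] about time resolution, for admissible protocols. For any $P_0$ and any $m$, Theorems 3 and 6 give
$$\mathbb E\beta(\hat P,P_m)\le C\sigma\sqrt\tau.$$
With $m$ fixed and $\tau\to0$, the limit is the empirical distribution of the subjects' parameters. If also $m\to\infty$, at any relative speed, the limit is $P_0$.

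### 7.2 Example 2: A Single Sequence of Subjects

In [1, Theorem 2], subjects are added one at a time and each keeps its own record length $n_i$. The threshold is the same in that setting.

**Theorem 8.** *Fix $\sigma$, $\tau$ and a constant input $u>0$. Let $\nu(i)\ge3$ be a nondecreasing sequence of integers.*

*(a) If $\nu(i)=o(i^2)$, then for all record lengths $3\le n_i\le\nu(i)$ and every $P_0$, we have $\rho(\hat P,P_0)\to0$ almost surely.*

*(b) Otherwise, there are record lengths $3\le n_i\le\nu(i)$ such that, for every $P_0$ with a Lebesgue density, $\limsup_m\rho(\hat P,P_0)>0$ almost surely.*

*Proof.* By Theorem 6, all of these designs are regular with the same $K$ and the same $\lambda_1$, and with $\lambda_2\asymp\sqrt{n_i}$.

(a) Theorem 2 applies with $V\le C\sqrt{\nu(m)}=o(m)$. The resulting probabilities are summable in $m$, and the Borel–Cantelli lemma applies.

(b) There is $c>0$ such that $\nu(i)\ge ci^2$ for infinitely many $i$. For any subject $j$, define

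$$\Gamma_j=\frac{\max(\ell_j+|\partial_1\ell_j|)}{\min\ell_j}.$$

This does not depend on the scaling of the second axis. It is at most $C'e^{C'|Z_j|}$ with $C'$ depending on $n_j$. Hence $\mathbb E\Gamma_j\le b(n_j)$ for a finite function $b$ that does not depend on $P_0$. In a sample of size $\bar m$, we have $\gamma_j(\ell_j+|\partial_1\ell_j|)\le\Gamma_j/\bar m$ for every maximizer.

Fix an integer $J\ge32\,b(3)/\theta$, recalling that $\theta$ depends only on $K$. We choose indices $i_1<i_2<\cdots$ with $\nu(i_k)\ge ci_k^2$ and $i_{k+1}>(J+1)i_k$. The $k$th *block* consists of the subjects $i_k<i\le(J+1)i_k$, and for them we set $n_i=\nu(i_k)$. Outside the blocks we set $n_i=3$. Each $i_k$ is taken so large that the sum of $b(n_j)$ over all earlier blocks is at most $i_k/k$.

Consider the first $\bar m=(J+1)i_k$ subjects. The $Ji_k$ members of block $k$ share a design, and $Ji_k/V$ is bounded in $k$. Treat the first $i_k$ subjects as the additional subjects of Section 5.

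By the law of large numbers, those outside the blocks contribute at most $2b(3)/J\le\theta/16$ to the left side of (8), with probability tending to one. By Markov's inequality, the contribution of the earlier blocks tends to zero in probability. So (8) holds for every maximizer with probability tending to one.

Theorem 4 now gives $\mathbb P(\rho(\hat P,P_0)\ge c_1)\to1$ along the sample sizes $(J+1)i_k$. These events therefore occur infinitely often with probability one. ∎

The example in (b) meets the hypotheses of [1, Theorem 2]. Continuity and measurability are immediate, and identifiability follows from (6). The integrability condition holds because, for each $i$, the logarithm of a ratio $f_{i,P}(Y_i)/f_{i,P_0}(Y_i)$ is bounded by a constant multiple of $1+|Y_i|$, uniformly in $P$.

That theorem therefore needs a further hypothesis. Its proof invokes [6], which covers identically distributed subjects, and that case is not affected. The failure is not due to a lack of information, since by (a) the same estimator is consistent when it is given only the first three readings of each record.

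## 8 Discussion and Concluding Remarks

For regular Gaussian designs and a true distribution with a density, condition (11) describes exactly when the nonparametric maximum likelihood estimator is consistent. No logarithmic factor enters the threshold, and the critical case is inconsistent. In the transdermal model with a constant input, for instance, $n\sim cm^2$ readings lead to failure for every $c>0$.

Accurate computation does not remove the failure. In [1], the estimator is computed with $M$ nodes and a Galerkin scheme of level $N$. For fixed data, [1, Theorem 3] provides subsequences of these approximations that converge to exact maximizers as $M,N\to\infty$, and our lower bounds hold for every exact maximizer. A deliberately coarse grid in $q_2$ may act as a regularization, as the discretization of marks does in [9], but we have not analyzed this.

Our constants are not optimized, and we make no claim about the size of the bias in the two data sets studied in [1]. Non-Gaussian errors, an unknown noise level, and designs whose information tends to zero are also not covered.
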